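\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\mathfrak{R}}
\newcommand{\ball}{\bar{B}}
\newcommand{\innp}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\| #1 \|}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Bounds on the Uniform Radius of\\ Riemannian Strong Convexity of Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
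A set is Riemannian strongly convex when the logarithmic map at each of its points sends it to a strongly convex set. Scieur et al.\ showed that small balls have this property. For a complete manifold, we study the supremum $r_*$ of the radii $r$ such that all balls of radius $r$ are uniquely geodesically convex and Riemannian strongly convex. Suppose that the absolute sectional curvature has supremum $K\in(0,\infty)$ and that the covariant derivative of the curvature tensor is bounded by $F$. We prove that $r_*\le C\sqrt{\log(2+FK^{-3/2})/K}$, where $C$ is a universal constant. We construct Cartan--Hadamard manifolds that attain this bound up to a constant factor, and others on which $r_*$ has order $\min\{K^{-1/2},F^{-1/3}\}$, matching the known guarantee. With no curvature assumption, we characterize $r_*$ up to universal constants through the second derivative of the logarithmic map, and show that it is infinite only in Euclidean space.
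\end{abstract}

{\setcounter{tocdepth}{1}\small\tableofcontents}

\section{Introduction}

\textit{Strongly convex sets} are convex sets whose boundary bends at a definite rate in every direction. In Euclidean space, this bending is responsible for the faster rates of the Frank--Wolfe algorithm, see for instance \cite{GH}.

Scieur, Mart\'inez-Rubio, Kerdreux, d'Aspremont and Pokutta \cite{SMKAP} extended the notion to Riemannian manifolds in several ways. Their strongest one, \textit{Riemannian strong convexity}, asks that $\Exp_x^{-1}(\Cs)$ be strongly convex for every $x\in\Cs$. It yields the scaling inequality behind their global linear rate for the Riemannian Frank--Wolfe algorithm. Their examples are balls. On a uniquely geodesic manifold with $|\sec|\le K$ and $\norm{\nabla\Rm}\le F$, where $\Rm$ is the curvature tensor, \cite[Theorem 8.4]{SMKAP} covers radii up to a constant times $\min\{K^{-1/2},K/F\}$.\footnote{Numbering refers to the arXiv version of \cite{SMKAP}. We read the term $1/(4K)$ printed there as $1/(4\sqrt K)$, in agreement with scaling and with \cite[Theorem 2.7]{CB1}.} Since $K$ may be replaced by $\max\{K,F^{2/3}\}$, this amounts to a radius of order
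\begin{equation}\label{eq:known}
\min\{K^{-1/2},\,F^{-1/3}\}.
\end{equation}

That theorem rests on the estimates of Criscitiello and Boumal \cite{CB1,CB2} for functions pulled back by the exponential map. Related bounds on the Hessian of the exponential map are due to Kaul \cite{Kaul} and Lezcano-Casado \cite{LC}. All of these results give sufficient conditions, and all involve $\nabla\Rm$. The convexity of $\Exp_x^{-1}(\Cs)$ also appears in optimal transport, as $c$-convexity of a domain for the cost $d^2/2$ \cite{MTW}.

The closest result that we know in the opposite direction is due to Krist\'aly, Li, L\'opez-Acedo and Nicolae \cite{KLLN}. They show that a Cartan--Hadamard manifold is Euclidean if the geodesic convex hull of every set agrees with the hull computed in a fixed tangent space. Their proof uses geodesic segments, which the slightest bending makes nonconvex. A ball stays convex under small deformations, so that argument does not apply to balls.

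\textbf{Motivation.} It is natural to ask how much of \eqref{eq:known} is necessary. Geodesic convexity of balls needs no bound on $\nabla\Rm$, so $F$ could be an artifact of the proof. There could also be favorable manifolds on which all balls are Riemannian strongly convex far beyond the scale $K^{-1/2}$. We answer both questions up to universal constants.

\textbf{Contributions.} Let $\M$ be a complete manifold of dimension $n\ge2$. Let $r_*(\M)$ be the supremum of the radii $r$ such that \emph{all} closed balls of radius $r$ are uniquely geodesically convex and Riemannian strongly convex. No constant below depends on $n$.

\begin{enumerate}
\item In Section~\ref{sec:relations}, we show without any curvature assumption that $r_*(\M)$ is comparable to a radius defined by the second derivative of the logarithmic map (Theorem~\ref{thm:equiv}). It follows that $r_*(\M)=\infty$ only in Euclidean space. It also follows that, when $r_*(\M)>0$, every geodesically $\alpha$-strongly convex set with $\alpha\ge C/r_*(\M)$ is Riemannian $\alpha/2$-strongly convex.
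\item In Section~\ref{sec:log}, we prove our main bound (Theorem~\ref{thm:main}). On \emph{every} such manifold with $\sup|\sec|=K\in(0,\infty)$ and $\norm{\nabla\Rm}\le F$,
\begin{equation}\label{eq:intro}
r_*(\M)\le C\sqrt{\frac{\log(2+FK^{-3/2})}{K}}.
\end{equation}
The proof recovers the curvature from its line integrals, as in tomography.
\item In Section~\ref{sec:examples}, we show that for all $n\ge2$, $K>0$ and $F\ge0$, each of \eqref{eq:known} and \eqref{eq:intro} is attained up to a constant by a Cartan--Hadamard manifold (Theorem~\ref{thm:sharp}). Thus $F$ cannot be removed from \eqref{eq:known}, and the logarithm cannot be removed from \eqref{eq:intro}.
\end{enumerate}

\section{Preliminaries and Notations}

Throughout, $\M$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $n\ge2$, with distance $d$ and injectivity radius $\iota$. The letters $c,C$ denote positive universal constants that may change from line to line, and $O(\cdot)$ hides only such constants. Tensors carry the operator norm. We write $\Rm_Eu=\Rm(u,E)E$, with the sign for which $\innp{\Rm_Eu,u}$ is the sectional curvature when $E,u$ are orthonormal. By polarization, $\norm{\Rm}\le C\max|\sec|$ at each point.

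\subsection{Strongly Convex Sets}

A compact set $\Cs\subseteq\M$ is \textit{uniquely geodesically convex} if any two of its points are joined by exactly one geodesic inside $\Cs$, and this geodesic is minimizing. For $x\in\Cs$, we denote by $\Log_x(\Cs)$ the set of initial velocities of the geodesics $[0,1]\to\Cs$ that start at $x$. Within the injectivity radius, $\Log_x$ is the usual inverse of $\Exp_x$.

\begin{definition}[Geodesic and Riemannian Strong Convexity \cite{SMKAP}]
Let $\Cs$ be uniquely geodesically convex and let $\alpha>0$. The set $\Cs$ is \emph{geodesically $\alpha$-strongly convex} if
\[
\ball\big(\gamma(t),\,\alpha t(1-t)\,d(\gamma(0),\gamma(1))^2\big)\subseteq\Cs
\]
for every geodesic $\gamma:[0,1]\to\Cs$ and every $t\in[0,1]$. It is \emph{Riemannian $\alpha$-strongly convex} if, for every $x\in\Cs$, the set $\Log_x(\Cs)$ is convex and has the same property in the Euclidean space $T_x\M$.
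\end{definition}

\begin{definition}[Radius of Riemannian Strong Convexity]
A radius $r>0$ is \emph{admissible} if every closed ball of radius $r$ is uniquely geodesically convex and Riemannian $\alpha$-strongly convex for some $\alpha>0$, which may depend on the ball. We let $r_*(\M)$ be the supremum of the admissible radii, with $\sup\emptyset=0$.
\end{definition}

A geodesic of length $2r$ lies in the ball of radius $r$ around its midpoint, so it is minimizing when $r$ is admissible. Hence
\begin{equation}\label{eq:inj}
r_*(\M)\le\iota/2.
\end{equation}

\subsection{The Squared Distance and the Logarithmic Map}

Let $f_x=\frac12d(x,\cdot)^2$. For $d(x,y)<\iota$, and for $p\in T_y\M$ with $\norm p<\iota$, we set
\[
H(x,y)=\Hess f_x(y),\qquad Q(x,y)=(\mathrm d\Log_x)_y:T_y\M\to T_x\M,\qquad A_y(p)=H(\Exp_yp,y).
\]
We identify symmetric operators with bilinear forms. The map $A_y$ takes values in a fixed vector space, so it has an ordinary derivative $DA_y$. It satisfies $A_y(0)=I$ and $A_y(p)p=p$. The next lemma shows that $DA_y$ encodes the second derivative of the logarithmic map.

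\begin{lemma}[Basic Identities]\label{lem:identities}
Let $\norm p<\iota$, $x=\Exp_yp$ and $Q=Q(x,y)$. Then $Q^*=Q(y,x)$. For $\xi\in T_x\M$ and $\nu=Q^*\xi$, the function $h=-\innp{\xi,\Log_x(\cdot)}$ satisfies
\begin{equation}\label{eq:h}
\nabla h(y)=-\nu,\qquad \Hess h(y)=DA_y(p)[\nu].
\end{equation}
Moreover, for all $v\in T_y\M$,
\begin{equation}\label{eq:radial}
\big(DA_y(p)[v]\big)p=(I-A_y(p))v,\qquad DA_y(p)[p]=A_y(p)-Q^*Q.
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu=Q(y,x)\xi$ and $x_\sigma=\Exp_y(p+\sigma\nu)$. This curve has velocity $\xi$ at $\sigma=0$, so $h=\partial_\sigma f_{x_\sigma}|_{\sigma=0}$ near $y$. We have $\nabla f_{x_\sigma}(y)=-(p+\sigma\nu)$ and $\Hess f_{x_\sigma}(y)=A_y(p+\sigma\nu)$, which gives \eqref{eq:h}. Since also $\nabla h(y)=-Q^*\xi$, we get $Q^*=Q(y,x)$.

The first identity in \eqref{eq:radial} is the derivative of $A_y(p)p=p$. For the second, take $\xi=-\Log_xy$ and differentiate $f_x=\frac12\norm{\Log_x}^2$ at $y$. One differentiation gives $Q^*\xi=p$, and a second gives $A_y(p)=Q^*Q+\Hess h(y)$.
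\end{proof}

\paragraph*{Jacobi fields} We work in a parallel frame along a geodesic $\gamma$ with $\gamma(0)=x$. Let $J$ be the matrix solution of $J''+\Rm_{\dot\gamma}J=0$ with $J(0)=0$ and $J'(0)=I$. Within the injectivity radius, we have the standard formulas
\begin{equation}\label{eq:J}
Q(x,\gamma(t))=tJ(t)^{-1},\qquad H(x,\gamma(t))=tJ'(t)J(t)^{-1}.
\end{equation}
In particular, $W=t^{-1}H(x,\gamma(t))$ solves the Riccati equation
\begin{equation}\label{eq:riccati}
W'+W^2+\Rm_{\dot\gamma}=0.
\end{equation}

\begin{lemma}[Riccati Solutions Control Jacobi Fields]\label{lem:riccati}
Suppose that \eqref{eq:riccati} has a solution with $\norm W\le\omega$ on $[0,t]$, where $\omega t\le1$. Then $\norm{J'(t)-I}\le6\omega t$ and $\norm{J(t)/t-I}\le3\omega t$.
\end{lemma}

\begin{proof}
The matrix $Z=J'-WJ$ satisfies $Z'=-WZ$ and $Z(0)=I$, so $\norm{Z(t)-I}\le\exp(\omega t)-1$. From $J'=WJ+Z$ we get $\norm{J(t)}\le t\exp(\omega t)$, and then $\norm{J'(t)-I}\le2\omega t\exp(\omega t)\le6\omega t$. The same holds at earlier times, and integration gives the second bound.
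\end{proof}

\subsection{The Regularity Radius}

\begin{definition}[Regularity Radius]
We let $\lambda(\M)$ be the supremum of the numbers $\ell\in(0,\iota)$ such that
\[
\norm{DA_y(p)}\le1/\ell\qquad\text{for all }y\in\M\text{ and all }\norm p\le\ell .
\]
\end{definition}

Every $\ell\in(0,\lambda(\M))$ has this property. Both $r_*$ and $\lambda$ scale like lengths.

\begin{lemma}[Estimates below the Regularity Radius]\label{lem:regular}
Let $0<\ell<\lambda(\M)$ and $\rho=d(x,y)\le\ell/10$. Then, at $(x,y)$,
\[
\norm{H-I}\le\rho/\ell,\qquad \norm{Q^{\pm1}}\le\exp(\rho/\ell),\qquad \norm{\nabla_xH},\ \norm{\nabla_xQ},\ \norm{\nabla_yQ}\le2/\ell .
\]
\end{lemma}

\begin{proof}
The first bound follows from $A_y(0)=I$. Along the unit-speed geodesic from $x$ to $y$, \eqref{eq:J} gives $(J/t)'=t^{-1}(H-I)(J/t)$. Gr\"onwall's inequality, applied to $J/t$ and to its inverse, gives the second bound. The bound on $\nabla_xH$ follows from $H(x,y)=A_y(\Log_yx)$, the bound on $\nabla_yQ$ from \eqref{eq:h}, and the bound on $\nabla_xQ$ from $Q(x,y)=Q(y,x)^*$.
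\end{proof}

The lemma gives no bound on $\nabla_yH$, and we never use one.

\section{Relations between the Two Radii}\label{sec:relations}

We prove the following two implications, neither of which assumes a bound on the curvature:
\[
r<\lambda(\M)/160
\ \xRightarrow{\text{Prop.~\ref{prop:sufficient}}}\
r\text{ is admissible}
\ \xRightarrow{\text{Prop.~\ref{prop:necessary}}}\
r\le C\lambda(\M).
\]

\subsection{Regularity implies Strong Convexity}

The first implication is an instance of Polyak's principle \cite{Polyak} that a nearly linear map preserves the convexity of a sufficiently round set.

\begin{proposition}[Geodesic implies Riemannian Strong Convexity at Small Scales]\label{prop:sufficient}
Let $0<\ell<\lambda(\M)$. Every geodesically $\alpha$-strongly convex set with $\alpha\ge40/\ell$ is Riemannian $\alpha/2$-strongly convex. Every radius $r\le\ell/160$ is admissible.
\end{proposition}

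\begin{proof}
Let $\Cs$ be such a set and let $\Delta$ be its diameter. The ball of radius $\alpha\Delta^2/4$ around the midpoint of a longest geodesic lies in $\Cs$. If $\alpha\Delta>2$, this geodesic could be prolonged inside $\Cs$, where all geodesics are minimizing. Hence $\Delta\le2/\alpha\le\ell/20$.

Fix $x\in\Cs$ and a geodesic $\gamma:[0,1]\to\Cs$ of length $\delta$. Put $\beta=\Log_x\circ\gamma$ and $m_t=(1-t)\beta(0)+t\beta(1)$. By Lemma~\ref{lem:regular}, $\norm{\beta(1)-\beta(0)}^2\le1.11\,\delta^2$ and $\norm{\beta''}\le2\delta^2/\ell$. The latter gives $\norm{\beta(t)-m_t}\le t(1-t)\delta^2/\ell$. If $\norm{v-m_t}\le\frac\alpha2t(1-t)\norm{\beta(1)-\beta(0)}^2$, then
\[
\norm{v-\beta(t)}\le0.6\,\alpha t(1-t)\delta^2\le0.3\,\Delta .
\]
Both $v$ and $\beta(t)$ lie in the ball of radius $\ell/10$ of $T_x\M$, on which $\Exp_x$ is $1.11$-Lipschitz. Thus $d(\Exp_xv,\gamma(t))\le\alpha t(1-t)\delta^2$, and $v\in\Log_x(\Cs)$. This proves the first claim.

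Now let $r\le\ell/160$ and $o\in\M$. We have $\Hess f_o\succeq\frac12I$ on $\ball(o,2r)$. So any geodesic $\gamma:[0,1]\to\ball(o,2r)$ of length $\delta$ with endpoints in $\ball(o,r)$ satisfies
\[
d(o,\gamma(t))^2\le r^2-\tfrac12t(1-t)\delta^2 .
\]
A minimizing geodesic between two points of $\ball(o,r)$ lies in $\ball(o,2r)$, and therefore in $\ball(o,r)$. Any geodesic in $\ball(o,r)$ has $\delta\le\sqrt8\,r<\iota$, so it is the unique minimizing one. Finally, $d(o,\gamma(t))\le r-t(1-t)\delta^2/(4r)$. The ball is thus geodesically $1/(4r)$-strongly convex, and the first claim applies.
\end{proof}

\subsection{Convexity implies Regularity}

For the converse, plain convexity at a single radius is enough. Convexity gives only a one-sided inequality between $DA_y$ and $A_y$, and neither is bounded in advance. We first use this inequality at a maximum of $A_y$ to bound $A_y$ itself.

\begin{proposition}[Convex Logarithmic Images imply Regularity]\label{prop:necessary}
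Let $0<r\le\iota/2$. Suppose that the set
\begin{equation}\label{eq:S}
S(x,o)=\{v\in T_x\M:\ \norm v<2r,\ d(o,\Exp_xv)\le r\}
\end{equation}
is convex whenever $d(x,o)\le r$. Then $\lambda(\M)\ge cr$.
\end{proposition}

\begin{proof}
We rescale so that $r=1$. Given $y$ and $p\in T_y\M$, we write $A=A_y$ and $T(\nu;u,v)=DA(p)[\nu](u,v)$.

\emph{Step 1: the second-order condition.} We claim that
\begin{equation}\label{eq:second}
T(\nu;u,u)\le A(\nu)(u,u)\quad\text{if }\ \norm\nu=1,\ u\perp\nu,\ \norm p\le1,\ d(\Exp_yp,\Exp_y\nu)\le1 .
\end{equation}
This is the usual boundary form of $c$-convexity. Let $x=\Exp_yp$ and $o=\Exp_y\nu$, and let $\xi$ and $h$ correspond to $\nu$ as in Lemma~\ref{lem:identities}. Near $\Log_xy$, the convex set $S(x,o)$ is the sublevel set $\{f_o\circ\Exp_x\le\frac12\}$, and the gradient of $f_o\circ\Exp_x$ at $\Log_xy$ is $-\xi\neq0$. Hence $\Log_xy$ maximizes $\innp{-\xi,\cdot}$ on $S(x,o)$. It follows that $y$ is a local maximum of $h-f_o$ on the sphere $\{f_o=\frac12\}$. Since $\nabla(h-f_o)(y)=0$, the Hessian of $h-f_o$ is nonpositive on vectors tangent to this sphere. By \eqref{eq:h}, this is \eqref{eq:second}.

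\emph{Step 2: a cone of directions.} Let $\theta=\arcsin(1/7)$ and $a\in[\frac14,\frac12]$. For orthonormal $e,u\in T_y\M$, put $\nu_\pm=\cos\theta\,e\pm\sin\theta\,u$. By the triangle inequality, the convex set $S(y,\Exp_y(ae))$ contains $(1+a)e$ and all vectors of norm at most $1-a$. With $\tau=\cos\theta/(1+a)$, we have
\[
\nu_\pm=\tau(1+a)e\pm(1-\tau)\frac{\sin\theta}{1-\tau}\,u,\qquad \frac{\sin\theta}{1-\tau}\le\frac{1+a}{7a}\le1-a .
\]
So this set contains $\nu_\pm$, and \eqref{eq:second} applies to $p=ae$ and $\nu=\nu_\pm$.

\emph{Step 3: an upper bound on $A$.} Fix $y$. Let $m$ be the maximum of $A(e)(u,u)$ over orthonormal pairs, and let $(e,u)$ attain it. Put $\mu(a)=A(ae)(u,u)$, so that $\mu(0)=1$ and $\mu(1)=m$. Taking $p=ae$ and $\nu=e$ in \eqref{eq:second} gives $\mu'\le m$ on $[0,1]$, and hence $\mu(a)\ge am$.

Let $p=ae$ with $a\in[\frac14,\frac12]$. By \eqref{eq:radial}, we have $T(e;e,\cdot)=0$, $T(u;e,e)=0$ and $T(u;e,u)=(1-\mu(a))/a$. Apply \eqref{eq:second} to $\nu_\pm$ and to the unit vectors $\cos\theta\,u\mp\sin\theta\,e$, and average the two inequalities. The term $T(u;u,u)$ cancels, leaving
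\[
\cos^3\theta\,\mu'(a)+2\cos\theta\sin^2\theta\,\frac{\mu(a)-1}{a}\le m .
\]
Here $(\mu(a)-1)/a\ge m-4$, and $\cos^3\theta+2\cos\theta\sin^2\theta=50\sqrt{48}/343>1+\frac1{101}$. If $m\ge421$, then
\[
\cos^3\theta\,(\mu'(a)-m)\le-\frac m{101}+\frac8{49}<-4\qquad\text{on }[\tfrac14,\tfrac12].
\]
Together with $\mu'\le m$, this gives $\int_0^1(\mu'-m)<-1$. But the integral equals $-1$. Therefore $m<421$ at every point $y$.

\emph{Step 4: the radial components of $T$.} For any orthonormal pair $(e,u)$ and $0<a\le1$, integrating \eqref{eq:second} with $\nu=e$ now gives $A(ae)(u,u)\le1+421a$. Since $\iota\ge2$, the function $d(\Exp_y(ae),\cdot)+d(\Exp_y(-e),\cdot)$ has a minimum at $y$. Hence $a^{-1}A(ae)(u,u)\ge-A(-e)(u,u)\ge-421$. We conclude that
\begin{equation}\label{eq:Hbound}
\norm{H(x,y)}\le422\qquad\text{whenever }d(x,y)\le1 .
\end{equation}
Along any unit-speed geodesic $\gamma$, the operator $(t+\frac12)^{-1}H(\gamma(-\frac12),\gamma(t))$ is thus a solution of \eqref{eq:riccati} on $[0,\frac12]$ of norm at most $844$. By Lemma~\ref{lem:riccati} and \eqref{eq:J}, both $H$ and $Q^*Q$ equal $I+O(d(x,y))$ when $d(x,y)\le c$. For $p=ae$ with $0<a\le c$, \eqref{eq:radial} then gives
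\begin{equation}\label{eq:Trad}
\norm{T(e;\cdot,\cdot)}\le C,\qquad \norm{T(\cdot\,;e,\cdot)}\le C .
\end{equation}

\emph{Step 5: the remaining components.} Let $u,v$ be unit vectors orthogonal to $e$. Put $\nu=(e\pm v)/\sqrt2$ and $o=\Exp_y\nu$. The function $a\mapsto f_o(\Exp_y(ae))$ starts at $\frac12$ with slope $-1/\sqrt2$. By \eqref{eq:Hbound}, its second derivative is at most $422$ as long as its value is at most $\frac12$. So it decreases on $[0,\frac1{600}]$, and \eqref{eq:second} applies to $p=ae$ for $a\le c$. The vector $\tilde u=u\mp\innp{u,v}e$ is orthogonal to $\nu$ and has $\norm{\tilde u}^2\le2$. By \eqref{eq:Trad},
\[
\pm\tfrac1{\sqrt2}\,T(v;u,u)=T(\nu;\tilde u,\tilde u)+O(1)\le C .
\]
With \eqref{eq:Trad} and polarization, this yields $\norm{DA_y(p)}\le C$ for all $y$ and $0<\norm p\le c$. The case $p=0$ follows by continuity.
\end{proof}

\subsection{Equivalence and Rigidity}

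\begin{theorem}[Equivalence of the Two Radii]\label{thm:equiv}
Every complete manifold $\M$ satisfies
\[
\lambda(\M)/160\le r_*(\M)\le C\lambda(\M).
\]
Moreover, the following assertions hold.
\begin{enumerate}
\item[(a)] If $r$ is admissible, then every radius at most $cr$ is admissible, and every geodesically $\alpha$-strongly convex set with $\alpha\ge C/r$ is Riemannian $\alpha/2$-strongly convex.
\item[(b)] We have $r_*(\M)=\infty$ if and only if $\M$ is isometric to $\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $r$ is admissible, then $r\le\iota/2$, and $S(x,o)$ is the intersection of the convex set $\Log_x(\ball(o,r))$ with an open ball. The two inequalities and (a) therefore follow from Propositions~\ref{prop:sufficient} and~\ref{prop:necessary}. If $r_*(\M)=\infty$, then $\iota=\lambda(\M)=\infty$. Letting $\ell\to\infty$ in Lemma~\ref{lem:regular} shows that the diffeomorphism $\Exp_x$ is an isometry. Conversely, Euclidean balls are strongly convex.
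\end{proof}

\begin{remark}
The sets \eqref{eq:S} are also convex if $r\le\iota/2$ and the pulled-back functions $f_o\circ\Exp_x$ are convex on $\{\norm v<2r\}$ for all $d(x,o)\le r$. Hence our upper bounds on $r_*$ also limit the radius on which all these pullbacks can be convex, which is the property that \cite{SMKAP} takes from \cite{CB2}.
\end{remark}

\section{A Logarithmic Bound on the Curvature}\label{sec:log}

We now bound the curvature in terms of $\lambda(\M)$. Through the Riccati equation, $\lambda(\M)$ controls integrals of the curvature along curves, and the task is to invert these integrals. The error terms of this inversion would cost a second logarithm. We remove it with a preliminary H\"older estimate.

\subsection{Line Integrals in the Plane}

Let $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. Fix a smooth radial probability density $\phi$ supported in the closed unit disc $\mathbb D\subset\R^2$, and let $\phi_\varepsilon=\varepsilon^{-2}\phi(\cdot/\varepsilon)$. For a continuous function $k$ on the closed disc with center $z_0$ and radius $L$, the \textit{mean chord integral} is
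\begin{equation}\label{eq:Psi}
\Psi(s)=\frac1{2\pi}\int_0^{2\pi}\int_{\{t\,:\,t^2+s^2\le L^2\}}k(z_0+te_\theta+se_\theta^\perp)\,dt\,d\theta,\qquad s\in\R .
\end{equation}
We will compare the direction of a chord with the radial direction. For $t\ne0$, put $\rho=\sqrt{t^2+s^2}$ and $\theta'=\theta+\arctan(s/t)$. Then
\begin{equation}\label{eq:angle}
te_\theta+se_\theta^\perp=\sgn(t)\,\rho\,e_{\theta'},\qquad |\theta'-\theta|\le2|s|/\rho .
\end{equation}
For fixed $(t,s)$, averaging over $\theta$ is the same as averaging over $\theta'$.

The next two lemmas are proved in Appendix~\ref{app}. The first is a form of the filtered backprojection formula \cite{Natterer}.

\begin{lemma}[Inversion]\label{lem:inversion}
For $0<\varepsilon\le L$, we have $\displaystyle|(k*\phi_\varepsilon)(z_0)|\le C\int_\R\frac{|\Psi(s)-\Psi(0)|}{\varepsilon^2+s^2}\,ds$.
\end{lemma}

\begin{lemma}[H\"older Estimate]\label{lem:holder}
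Let $k\in C^0(\mathbb D)$ and $w\in C^1(\mathbb D\times\R/2\pi\mathbb Z)$ satisfy
\[
|w|\le1,\qquad|\partial_\theta w|\le1,\qquad|e_\theta\cdot\nabla_zw(z,\theta)+k(z)|\le1 .
\]
Then $|w(te_\theta,\theta)-w(0,\theta)|\le C|t|^{1/4}$ for all $|t|\le1$ and all $\theta$.
\end{lemma}

\subsection{A Normalized Solution of the Riccati Equation}

We need a family of solutions of \eqref{eq:riccati} that is Lipschitz in the direction of the geodesic and vanishes at a given point. We build it by reduction of order, a classical device for Jacobi fields \cite{Green}.

\begin{lemma}[Normalized Riccati Solutions]\label{lem:W}
Suppose that $\lambda(\M)>1000$ and let $o\in\M$. There is a smooth family of symmetric operators $W(t,y,E)$ on $T_y\M$, defined for $|t|\le1$, $y\in\ball(o,1)$ and $E\in T_y\M$ with $\norm E\le2$, such that:
\begin{enumerate}
\item[(a)] $W(0,o,E)=0$ for all $E$;
\item[(b)] $\norm W$, $\norm{\partial_tW}$ and $\norm{\partial_EW}$ are at most $C$, the derivatives being taken at fixed $y$;
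\item[(c)] along any smooth curve $\beta$ within this domain, with covariant acceleration $\ddot\beta$,
\[
\tfrac{D}{dt}W(t,\beta(t),\dot\beta(t))=-W^2-\Rm_{\dot\beta}+\partial_EW[\ddot\beta].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(t,y,E)$, let $\gamma(\sigma)=\Exp_y((\sigma-t)E)$, $x=\gamma(-2)$ and $Q_\sigma=Q(x,\gamma(\sigma))$. Define
\begin{align*}
N(t)&=\frac12\,Q(x,o)H(x,o)^{-1}Q(x,o)^*-\int_0^t\frac{Q_\sigma Q_\sigma^*}{(\sigma+2)^2}\,d\sigma,\\
W(t,y,E)&=\frac{H(x,y)}{t+2}-\frac{Q(x,y)^*N(t)^{-1}Q(x,y)}{(t+2)^2}.
\end{align*}
All pairs of points in these formulas are at distance at most $7$. Lemma~\ref{lem:regular} with $\ell=1000$ gives $\norm{N(t)-(t+2)^{-1}I}\le1/20$, so $N(t)\succeq I/4$. Thus $W$ is bounded, and it is smooth on a neighborhood of the stated domain. Setting $t=0$ and $y=o$ gives (a).

Now fix $y$ and vary $(t,E)$. The points $x$ and $\gamma(\sigma)$ move with bounded speed, since $\mathrm d\Exp_y$ is bounded. The tensors $H(x,y)$ and $H(x,o)$ vary only through their first argument, and $Q$ has bounded derivatives in both arguments. Lemma~\ref{lem:regular} and the product rule give (b).

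For (c), first let $(y,E)=(\gamma(t),\dot\gamma(t))$ move along a fixed geodesic, so that $x$ is fixed. By \eqref{eq:J}, $X=(t+2)Q_t^{-1}$ solves the Jacobi equation, and $X'X^{-1}=H(x,\gamma(t))/(t+2)$ is symmetric. We have $N'=-X^{-1}(X^*)^{-1}$. Hence $Y=XN$ satisfies $Y'=X'N-(X^*)^{-1}$, and the symmetry gives $Y''=X''N=-\Rm_{\dot\gamma}Y$. Therefore $W=Y'Y^{-1}$ solves \eqref{eq:riccati}. For a general curve, the velocity of $(\beta,\dot\beta)$ in $T\M$ differs from that of the tangent geodesic by the vertical vector $\ddot\beta$. The chain rule gives (c).
\end{proof}

\subsection{The Curvature Estimate}

\begin{theorem}[Regularity Bounds the Curvature]\label{thm:log}
Let $0<\ell<\lambda(\M)$ and $o\in\M$, and suppose that $\norm{\nabla\Rm}\le F$ on $\ball(o,\ell)$. Then every sectional curvature at $o$ satisfies
\[
|\sec|\le C\ell^{-2}\log(2+F\ell^3).
\]
\end{theorem}

\begin{proof}
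We rescale so that $\ell=1000$ and take $W$ from Lemma~\ref{lem:W}. The bound $F$ is used only in the last step.

\emph{Step 1: a transport equation in the plane.} Identify a two-dimensional subspace $P\subseteq T_o\M$ isometrically with $\R^2$. Let $\Phi$ be the restriction of $\Exp_o$ to $\mathbb D\subset P$, and let $B_z=\nabla\mathrm d\Phi_z$ be its second derivative. Differentiating $\Log_o\Phi(z)=z$ twice and using Lemma~\ref{lem:regular}, we get $\norm{\mathrm d\Phi}\le2$ and $\norm B\le C$. For $z\in\mathbb D$ and an angle $\theta$, put
\[
E=\mathrm d\Phi_z(e_\theta),\qquad U=\mathrm d\Phi_z(e_\theta^\perp),\qquad V=W(z\cdot e_\theta,\Phi(z),E)\,U,\qquad w(z,\theta)=\innp{V,U}.
\]
The number $k(z)=\innp{\Rm_EU,U}$ does not depend on $\theta$, because $E\wedge U$ does not. At the origin, it is the sectional curvature of $P$. Lemma~\ref{lem:W}(c), applied to $\beta(t)=\Phi(te_\theta+se_\theta^\perp)$, gives
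\begin{equation}\label{eq:transport}
e_\theta\cdot\nabla_zw=-k+q,
\end{equation}
where
\begin{equation}\label{eq:q}
q(z,\theta)=-\norm V^2+2\innp{V,B_z(e_\theta,e_\theta^\perp)}+\innp{\partial_EW[B_z(e_\theta,e_\theta)]\,U,U}.
\end{equation}
By Lemma~\ref{lem:W}(b), the quantities $V$, $\partial_\theta V$, $w$, $\partial_\theta w$ and $q$ are bounded by $C$. By Lemma~\ref{lem:W}(a), $w(0,\theta)=0$.

\emph{Step 2: decay in the radial direction.} Lemma~\ref{lem:holder}, applied to $w/C$ and $k/C$, gives $|w(te_\theta,\theta)|\le C|t|^{1/4}$. This holds for every choice of $P$. Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$, and let $W_\gamma(t)=W(t,\gamma(t),\dot\gamma(t))$. As $P$ ranges over the planes containing $\dot\gamma(0)$, the Gauss lemma shows that $U$ ranges over all directions orthogonal to $\dot\gamma(t)$, and $\norm U\ge\frac12$ by Lemma~\ref{lem:regular}. Moreover, $W_\gamma\dot\gamma=0$, since this vector vanishes at $t=0$ and satisfies $(W_\gamma\dot\gamma)'=-W_\gamma(W_\gamma\dot\gamma)$. As $W_\gamma$ is symmetric,
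\begin{equation}\label{eq:Wdecay}
\norm{W_\gamma(t)}\le C|t|^{1/4}\qquad\text{for }|t|\le1 .
\end{equation}
For a unit vector $e\in P$ and $v\in P$, we have $\mathrm d\Phi_{te}(v)=J(t)v/t$, with $J$ taken along $t\mapsto\Phi(te)$. Hence $B_{te}(e,v)=t^{-1}(J'(t)-J(t)/t)v$. Lemma~\ref{lem:riccati} and \eqref{eq:Wdecay} give
\begin{equation}\label{eq:Bdecay}
\norm{B_{te}(e,v)}\le Ct^{1/4}\norm v
\end{equation}
for $0<t\le c$. For $c\le t\le1$, this follows from $\norm B\le C$. Also $B_{te}(e,e)=0$, because radial lines are geodesics.

\emph{Step 3: the mean chord integral.} Let $\Psi$ be given by \eqref{eq:Psi} with $z_0=0$ and $L=1$. We claim that
\begin{equation}\label{eq:lip}
|\Psi(s)-\Psi(0)|\le C\min\{|s|,1\}.
\end{equation}
Integrating \eqref{eq:transport} along chords shows that $|\Psi|\le C$, so we may assume $0<|s|<1$.

Let $z=te_\theta+se_\theta^\perp$ with $t\neq0$, let $\rho$ and $\theta'$ be as in \eqref{eq:angle}, and put $\eta=|s|/\rho$. At fixed $z$, the vectors $V$ and $B_z(e_\theta,e_\theta^\perp)$ are $C$-Lipschitz in the angle. At the angle $\theta'$, they are $O(\rho^{1/4})$ by \eqref{eq:Wdecay} and \eqref{eq:Bdecay}. We also have $B_z(e_{\theta'},e_{\theta'})=0$, and expanding $e_\theta$ in the basis $(e_{\theta'},e_{\theta'}^\perp)$ gives $B_z(e_\theta,e_\theta)=O(\eta\rho^{1/4}+\eta^2)$. Therefore, by \eqref{eq:q},
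\[
|q(z,\theta)-q(z,\theta')|\le C(\eta\rho^{1/4}+\eta^2)\le C\Big(\frac{|s|}{|t|^{3/4}}+\frac{s^2}{s^2+t^2}\Big).
\]
The integral of the right-hand side over $|t|\le1$ is $O(|s|)$. At the two endpoints of the chord, we have $\rho=1$ and so $|w(z,\theta)-w(z,\theta')|\le C|s|$.

For $a\in[-1,1]$, let $\bar w(a)$ and $\bar q(a)$ be the averages over $\theta$ of $w(ae_\theta,\theta)$ and $q(ae_\theta,\theta)$. We integrate \eqref{eq:transport} along the chord, replace $\theta$ by $\theta'$, and average over $\theta$. With the substitution $a=\sgn(t)\rho$, this gives
\[
\Psi(s)=\bar w(-1)-\bar w(1)+\int_{|s|<|a|<1}\bar q(a)\,\frac{|a|}{\sqrt{a^2-s^2}}\,da+O(|s|).
\]
On the other hand, $\Psi(0)=\bar w(-1)-\bar w(1)+\int_{-1}^1\bar q(a)\,da$. The $L^1$ distance between the weights in these two integrals is $2|s|+2(\sqrt{1-s^2}-1+|s|)\le4|s|$. Since $\bar q$ is bounded, \eqref{eq:lip} follows.

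\emph{Step 4: inversion.} Lemma~\ref{lem:inversion} and \eqref{eq:lip} give
\[
|(k*\phi_\varepsilon)(0)|\le C\log(2/\varepsilon)\qquad\text{for }0<\varepsilon\le1 .
\]
We choose $\varepsilon$ as in the logarithmic inequality of Beale, Kato and Majda \cite{BKM}. Let $K_o=\max|\sec|$ at $o$, and take $P$ with $|k(0)|=K_o$. On $\ball(o,1)$ we have $\norm\Rm\le CK_o+F$. Since $\mathrm d\Phi$ and $B$ are bounded, $|\nabla k|\le C_1(K_o+F)$ for a universal $C_1\ge1$. Hence
\[
K_o\le C\log(2/\varepsilon)+C_1\varepsilon(K_o+F).
\]
Taking $\varepsilon=1/(2C_1+F)$ gives $K_o\le C\log(2+F)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Bounds on the Radius of Riemannian Strong Convexity]\label{thm:main}
Let $\M$ be complete, with $\sup|\sec|=K\in(0,\infty)$ and $\norm{\nabla\Rm}\le F<\infty$. Then, with $0^{-1/3}=\infty$,
\[
c\min\big\{\iota,\ K^{-1/2},\ F^{-1/3}\big\}\ \le\ r_*(\M)\ \le\ \min\bigg\{\frac\iota2,\ C\sqrt{\frac{\log(2+FK^{-3/2})}K}\bigg\}.
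\]
\end{theorem}

\begin{proof}
The lower bound is essentially the known guarantee \eqref{eq:known}. It follows from Theorem~\ref{thm:equiv} and Lemma~\ref{lem:known} in the appendix.

For the upper bound, let $r$ be admissible, and put $X=Kr^2$ and $\Theta=FK^{-3/2}$. By Theorem~\ref{thm:equiv}, we may apply Theorem~\ref{thm:log} with $\ell=cr$ at every point. This gives $X\le C\log(2+\Theta X^{3/2})$. If $X\ge1$, the right-hand side is at most $C\log(2+\Theta)+\frac32C\log X$. The last term is at most $X/2$ once $X$ exceeds a universal constant. In all cases $X\le C\log(2+\Theta)$, and \eqref{eq:inj} completes the proof.
\end{proof}

\textbf{Example: Locally symmetric spaces.} If $\nabla\Rm=0$ and $\M$ is not flat, then $r_*(\M)$ is comparable to $\min\{\iota,K^{-1/2}\}$, uniformly in the dimension. This covers spheres, hyperbolic spaces, Grassmannians and positive definite matrices with the affine-invariant metric.

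\section{Examples: Both Bounds Are Attained}\label{sec:examples}

The two bounds of Theorem~\ref{thm:main} separate when $F\gg K^{3/2}$. We show that neither can be improved.

\subsection{Formulas on Surfaces}

Consider a Cartan--Hadamard surface with Gauss curvature $-\psi\le0$, so that $\norm{\nabla\Rm}=\norm{\nabla\psi}$. Let $(e,u)$ be an orthonormal basis of $T_y\M$, extended by parallel transport along $\gamma(t)=\Exp_y(te)$. For $a>0$, let $j$ and $Y$ solve $j''=\psi j$ and $Y''=\psi Y$ along $\gamma$, with
\[
j(0)=0,\quad j'(0)=1,\qquad Y(0)=1,\quad Y(a)=0 .
\]
Then $0\le Y\le1$. By the second variation formula,
\begin{equation}\label{eq:mu}
\mu:=A_y(ae)(u,u)=a\int_0^a\big(Y'^2+\psi Y^2\big)\,dt,
\end{equation}
and $Y$ minimizes this integral among functions with the same boundary values. Up to symmetry in the last two arguments, the only components of $T=DA_y(ae)$ that can be nonzero are
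\begin{equation}\label{eq:surface}
T(u;e,u)=\frac{1-\mu}a,\qquad T(e;u,u)=\frac{\mu-a^2/j(a)^2}a,\qquad T(u;u,u)=\int_0^aj\,Y^2\,\mathrm d\psi(u)\,dt .
\end{equation}
All but the last component are given by \eqref{eq:radial}. For the last, rotate $e$ towards $u$ at unit angular speed. The derivative of $\mu$ is then $aT(u;u,u)$, and $\gamma(t)$ moves with velocity $j(t)u$. The variation of $Y$ does not contribute to the derivative of \eqref{eq:mu}, because $Y$ is a minimizer.

\subsection{Oscillating Curvature}

The first example exploits the loss of regularity of normal coordinates, a phenomenon described in \cite{DK}.

\begin{proposition}[The Bound on $\nabla\Rm$ Is Needed]\label{prop:small}
Let $K>0$, $F\ge K^{3/2}$ and $0<\eta<\frac12$. There is a Cartan--Hadamard surface whose curvature has range $[-K,-(1-2\eta)K]$, with $\norm{\nabla\Rm}\le F$ and $\lambda\le26F^{-1/3}$.
\end{proposition}

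\begin{proof}
On $\R^2$, take the metric
\[
dt^2+\cosh^2\!\big(t\sqrt{\psi(s)}\big)\,ds^2,\qquad \psi(s)=K\Big(1-\eta+\eta\sin\frac{Fs}{\eta K}\Big).
\]
It dominates the Euclidean metric, so it is complete. Its curvature is $-\psi(s)$, and $\norm{\nabla\psi}\le|\psi'|\le F$. The line $s=0$ is a unit-speed geodesic along which $\psi$ equals a constant $\kappa^2\le K$. Let $a=F^{-1/3}$, so that $\kappa a\le1$. On $[0,a]$,
\[
j(t)\ge t,\qquad Y(t)=\frac{\sinh\kappa(a-t)}{\sinh\kappa a}\ge\frac{1-t/a}{\sinh1},\qquad \mathrm d\psi(u)=\frac F{\cosh\kappa t}\ge\frac F{\cosh1}.
\]
By \eqref{eq:surface}, $T(u;u,u)\ge Fa^2/(12\sinh^21\,\cosh1)\ge1/(26a)$. Hence $\lambda\le26a$.
\end{proof}

\begin{remark}
Take instead $\psi(s)=1-\eta+\eta\sin(s^2)$. The same computation along the lines $s=\sqrt{2\pi i}$, with $i\to\infty$ an integer, gives $\lambda=0$. By Theorem~\ref{thm:equiv}, this surface has no admissible radius, although its curvature lies in $[-1,-1+2\eta]$.
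\end{remark}

\subsection{A Logarithmic Peak of Curvature}

In the second example, the curvature is as large as we wish while its line integrals stay bounded.

\begin{proposition}[The Logarithm Is Needed]\label{prop:large}
For every $0<\delta<1$, there is a Cartan--Hadamard surface with
\[
\sup|\sec|=\log(1/\delta),\qquad\norm{\nabla\Rm}\le1/(2\delta),\qquad\lambda\ge1/100 .
\]
\end{proposition}

\begin{proof}
Let
\[
\psi(\rho)=\frac12\log\frac{1+\rho^2}{\delta^2+\rho^2},
\]
and let $G$ solve $G''=\psi G$ with $G(0)=0$ and $G'(0)=1$. The function $G$ is smooth and odd, and it is convex on $[0,\infty)$. In polar coordinates, $d\rho^2+G(\rho)^2d\vartheta^2$ is thus a smooth complete metric on $\R^2$ with curvature $-\psi(\rho)<0$. We have $\max\psi=\log(1/\delta)$ and $|\psi'(\rho)|\le\rho/(\delta^2+\rho^2)\le\min\{1/\rho,1/(2\delta)\}$.

Consider a complete unit-speed geodesic that is closest to the origin at $t=0$, at distance $b$. Nonpositive curvature gives $(\rho^2)''\ge2$ along it, so $\rho^2\ge b^2+t^2$. If $u$ is its unit normal, Clairaut's relation and the convexity of $G$ give $|\mathrm d\rho(u)|=G(b)/G(\rho)\le b/\rho$. Therefore
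\[
\int_\R\psi\,dt\le\int_\R\frac12\log(1+t^{-2})\,dt=\pi,\qquad
\int_\R|\mathrm d\psi(u)|\,dt\le\int_\R\frac{b}{b^2+t^2}\,dt\le\pi .
\]
These bounds then hold on every geodesic segment.

We now apply \eqref{eq:surface} at any point and in any direction, with $a\le1$. Since $j$ is convex, $j\le tj'$ and $(\log j')'\le t\psi$. Hence $t\le j(t)\le t\exp(\pi t)$. Comparing $Y$ with $1-t/a$ in \eqref{eq:mu} gives $1\le\mu\le1+\pi a$. It follows that
\[
|T(u;e,u)|\le\pi,\qquad|T(e;u,u)|\le3\pi,\qquad|T(u;u,u)|\le\pi\exp(\pi).
\]
Thus $\norm{DA_y(p)}\le5\pi+\pi\exp(\pi)<100$ for all $y$ and $\norm p\le1$.
\end{proof}

\subsection{Sharpness in Every Dimension}

\begin{theorem}[Sharpness of Both Bounds]\label{thm:sharp}
For all $n\ge2$, $K>0$ and $F\ge0$, there are $n$-dimensional Cartan--Hadamard manifolds $\M_-$ and $\M_+$, both with $\sup|\sec|=K$ and $\norm{\nabla\Rm}\le F$, such that
\[
r_*(\M_-)\le C\min\{K^{-1/2},F^{-1/3}\},\qquad r_*(\M_+)\ge c\sqrt{\frac{\log(2+FK^{-3/2})}K}.
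\]
\end{theorem}

\begin{proof}
Let $\Theta=FK^{-3/2}$. If $\Theta\le3$, the hyperbolic space of curvature $-K$ serves as both manifolds, by Theorem~\ref{thm:main}.

Let $\Theta>3$. For a surface $\Sigma$, the operator $A$ of $\Sigma\times\R^{n-2}$ is the direct sum of the operator $A$ of $\Sigma$ and the identity. Taking this product therefore preserves $\lambda$, and it also preserves $\sup|\sec|$ and $\sup\norm{\nabla\Rm}$. By Theorem~\ref{thm:equiv}, it suffices to find surfaces that satisfy the two inequalities with $\lambda$ in place of $r_*$.

Proposition~\ref{prop:small} gives the first surface. For the second, take $\delta=1/\Theta$ in Proposition~\ref{prop:large} and multiply all lengths by $\sigma=\sqrt{(\log\Theta)/K}$. Then $\sup|\sec|=K$, $\norm{\nabla\Rm}\le\Theta/(2\sigma^3)\le F$ and $\lambda\ge\sigma/100$.
\end{proof}

\section{Conclusion}

We determined, up to universal constants, the smallest and the largest value of $r_*$ among Cartan--Hadamard manifolds with given $K$ and $F$. The upper bound holds on all complete manifolds. After optimizing its parameters, the theorem of \cite{SMKAP} on balls is optimal in the worst case, and no manifold allows a uniform radius beyond $K^{-1/2}$ by more than the square root of a logarithm of $FK^{-3/2}$.

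These results concern radii that work at every center. They do not exclude an individual large ball, for instance in a flat region. They also do not limit the convergence of the Riemannian Frank--Wolfe algorithm on larger balls, since its analysis in \cite{SMKAP} needs only the Riemannian scaling inequality.

\appendix

\section{Technical Lemmas}\label{app}

\subsection{Proof of the Inversion Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inversion}]
Let $\hat\phi(\omega)$ be the radial profile of the Fourier transform of $\phi$. Fourier inversion in polar coordinates gives
\[
\phi(z)=\frac1{2\pi}\int_0^{2\pi}g(z\cdot e_\theta^\perp)\,d\theta,\qquad g(s)=\frac1{2\pi}\int_0^\infty\omega\,\hat\phi(\omega)\cos(\omega s)\,d\omega .
\]
Two integrations by parts show that $|g(s)|\le C/(1+s^2)$. The Fourier transform of $g$ is $\frac12|\omega|\hat\phi(|\omega|)$, so $\int_\R g=0$. We extend $k$ by zero outside its disc. By Fubini's theorem,
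\[
(k*\phi_\varepsilon)(z_0)=\frac1{\varepsilon^2}\int_\R g(s/\varepsilon)\Psi(s)\,ds=\frac1{\varepsilon^2}\int_\R g(s/\varepsilon)\big(\Psi(s)-\Psi(0)\big)\,ds .
\]
The bound on $g$ completes the proof.
\end{proof}

\subsection{Proof of the H\"older Estimate}

\begin{proof}[Proof of Lemma~\ref{lem:holder}]
\emph{Step 1: a rough bound on averages of $k$.} Let $|z_0|\le\frac12$, $0<\varepsilon\le\frac14$ and $L=\sqrt\varepsilon$, and define $\Psi$ by \eqref{eq:Psi}. The integral of $k$ along a chord equals the difference of the values of $w(\cdot,\theta)$ at its endpoints, up to an error of at most $2L$. In particular $|\Psi|\le3$. By \eqref{eq:angle}, replacing $\theta$ by $\theta'$ at an endpoint changes $w$ by at most $2|s|/L$. After this replacement, the average of the endpoint terms does not depend on $s\in(-L,L)$. Hence $|\Psi(s)-\Psi(0)|\le C\min\{|s|/L,1\}+CL$ for all $s$, and Lemma~\ref{lem:inversion} gives
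\begin{equation}\label{eq:rough}
|(k*\phi_\varepsilon)(z_0)|\le C\Big(\frac1L\log\frac{2L}\varepsilon+\frac L\varepsilon\Big)\le C\varepsilon^{-3/5}.
\end{equation}

\emph{Step 2: translating a segment.} After a rotation, we may take $\theta=0$. We write $z=(t,s)$ and $w_\theta=w(\cdot,\theta)$. Let $I\subset[-\frac14,\frac14]\times\{0\}$ be a segment of length $\rho\le\frac14$, and let $I'$ be $I$ or one of its halves. Subtracting the transport inequalities at the angles $\rho$ and $0$ eliminates $k$:
\[
\sin\rho\;\partial_sw_\rho=\partial_t\big(w_0-\cos\rho\;w_\rho\big)+O(1).
\]
The function in parentheses is $O(\rho)$. Averaging in $t$, we find that the mean of $w_\rho$ over $I'+(0,s)$ has derivative $O(1/\rho)$ in $s$. A horizontal translation also changes such a mean at rate $O(1/\rho)$, because $|w|\le1$. Put $\varepsilon=\rho^{5/4}$. Since $|w_\rho-w_0|\le\rho$, translating $I'$ by any vector of length at most $\varepsilon$ changes the mean of $w_0$ by $O(\rho+\varepsilon/\rho)=O(\rho^{1/4})$. Hence the means of $w_0$ and of $w_0*\phi_\varepsilon$ over $I'$ differ by $O(\rho^{1/4})$.

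\emph{Step 3: summing over scales.} By \eqref{eq:rough}, $|\partial_t(w_0*\phi_\varepsilon)|\le1+C\varepsilon^{-3/5}\le C\rho^{-3/4}$ on $I$. So $w_0*\phi_\varepsilon$ varies by $O(\rho^{1/4})$ on $I$. With Step 2, the means of $w_0$ over $I$ and over either half of $I$ differ by $O(\rho^{1/4})$. We apply this to successive halves shrinking to an endpoint of $I$ and sum the geometric series. By continuity, the value of $w_0$ at each endpoint is within $O(\rho^{1/4})$ of its mean over $I$. This proves the lemma for $|t|\le\frac14$. For larger $|t|$, it follows from $|w|\le1$.
\end{proof}

\subsection{Curvature Bounds imply Regularity}

The following estimate is a version of those in \cite{Kaul,CB1,LC}. We include a proof for completeness.

\begin{lemma}\label{lem:known}
If $|\sec|\le K$ and $\norm{\nabla\Rm}\le F$, then $\lambda(\M)\ge c\min\{\iota,K^{-1/2},F^{-1/3}\}$.
\end{lemma}

\begin{proof}
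Let $p\in T_y\M$ satisfy $\norm p<\iota$ and $K\norm p^2\le c$. For $t\in[0,1]$, let $\Gamma_t$ be the parallel transport along $\gamma(t)=\Exp_y(tp)$, and let $S(t,p)=\Gamma_t^{-1}\Rm_{\Gamma_tp}\Gamma_t$. Then $\norm S\le K\norm p^2$. Let $J_0$ and $J_1$ solve $J''+SJ=0$ with initial data $(I,0)$ and $(0,I)$. They are bounded on $[0,1]$, and $\norm{J_1(1)-I}\le\frac12$.

When $p$ moves with unit speed in a parameter $\sigma$, the field $\partial_\sigma\gamma$ is thus bounded, and $\frac D{dt}\frac D{d\sigma}\Gamma_t=\Rm(\dot\gamma,\partial_\sigma\gamma)\Gamma_t$. Hence $\norm{\frac D{d\sigma}\Gamma_t}\le CK\norm p$, and the product rule gives
\[
\norm{\partial_pS}\le C\big(K\norm p+F\norm p^2\big).
\]
By Gr\"onwall's inequality, the same bound holds for $\partial_pJ_0(1)$ and $\partial_pJ_1(1)$. The Jacobi field with values $u$ at $t=0$ and $0$ at $t=1$ has initial derivative $-A_y(p)u$, so $A_y(p)=J_1(1)^{-1}J_0(1)$. Therefore $\norm{DA_y(p)}\le C(K\norm p+F\norm p^2)$. This is at most $1/\ell$ when $\norm p\le\ell\le c\min\{K^{-1/2},F^{-1/3}\}$.
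\end{proof}

\end{document}
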